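\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KKK}{\mathcal{K}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\MMM}{\mathcal{M}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\tr}{tr}

\title{The price of conditional validity\\ under the IID assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper finds the best efficiency attainable by predictors
  that are conditionally valid, in finite samples, under every IID distribution.
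  For e-prediction with categories forming a ball in a reproducing kernel Hilbert space,
  we determine the optimal regret up to a constant factor,
  for every bounded kernel and every distribution of the objects.
  It is governed by the Hilbert--Schmidt norm of the tail of the spectrum,
  whereas conformal e-predictors have to pay for its trace.
  For prediction intervals valid under all $s$-H\"older covariate shifts in dimension $d$,
  where $s\le1$, the optimal excess length is of order $n^{-\rho}$ with
  $\rho=\min\{\frac{d+4s}{2d+4s},\frac{2s}{d-s}\}$
  (up to a logarithmic factor if $d=4s$).
  Every conformal predictor misses this rate by a power of $n$, for all such $s$ and $d$.
  The optimal predictors adjust a conformal predictor
  by an unbiased estimate of its squared lack of validity.
\end{abstract}

\section{Introduction}

Conformal prediction is usually applied to IID data,
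but its validity rests on exchangeability alone.
An old question is how much efficiency is lost by ignoring the rest of the IID assumption.
Nouretdinov et al.\ \cite{NVG} showed, using the algorithmic theory of randomness,
that little is lost, and called this the universality of conformal prediction.
Vovk \cite{V-universality} made the constants explicit:
for e-values the loss is, on average, at most a factor of $\mathrm{e}\approx2.72$.
He also constructed predictors that gain such constant factors \cite{V-beyond},
leaving it open whether the difference between the two assumptions can be put to real use.
For universality under exchangeability itself, see \cite{TBR}.

These results are about marginal validity.
Validity conditional on the test object is unattainable for continuous objects,
except trivially \cite{V-conditional,LW}.
One therefore asks for validity within a family of categories,
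which may overlap or be fuzzy,
or, equivalently, under a family of covariate shifts \cite{BCRT,GCC}.
The ease of achieving this is the first of the two advantages
of conformal e-prediction put forward in \cite{V-e}.
That paper also proposes logarithmic criteria of efficiency,
but does not ask how much efficiency conditional validity costs.
The exact guarantees of \cite{GCC,V-e} are for finite-dimensional families;
for kernel families, those of \cite{GCC} contain an error term.

In this paper we find this cost for two standard kinds of infinite-dimensional families.
Validity is always required without error terms and under all IID distributions,
and a statistical model is used only for measuring efficiency.
Theorem~\ref{thm:kernel} gives the optimal regret of e-predictors for kernel families,
and Theorem~\ref{thm:interval} gives the optimal excess length of prediction intervals
for H\"older families.
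For Lipschitz shifts on $[0,1]^d$, for example, the excess lengths are as follows
(ignoring a logarithmic factor for $d=4$).
\begin{center}
\begin{tabular}{lccccc}
  dimension $d$ & $1$ & $2$ & $3$ & $4$ & ${}\ge5$\\
  \hline
  any conformal predictor, at least
    & $n^{-2/3}$ & $n^{-1/2}$ & $n^{-1/3}$ & $n^{-1/4}$ & $n^{-1/d}$\\
  optimal under IID
    & $n^{-5/6}$ & $n^{-3/4}$ & $n^{-7/10}$ & $n^{-2/3}$ & $n^{-2/(d-1)}$
\end{tabular}
\end{center}

The reason for the gap is that a conformal predictor must balance every category
in every data set, and so has to fit noise.
Under the IID assumption it suffices to balance a few leading categories.
The remaining lack of validity is a vector $b$ in a Hilbert space,
and two independent blocks of data give an unbiased estimate $S$ of $\|b\|^2$.
Since $2\|b\|\le a+\|b\|^2/a$ for any $a>0$,
making the predictor more cautious by the amount $a+S/a$ restores validity.
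It is essential that this amount may be negative.
When $b=0$ it then costs only about $a+\E S^2/a^2$,
and the best $a$ gives $(\E S^2)^{1/3}$.
Using a confidence bound for $\|b\|$ would cost about $(\E S^2)^{1/4}$.

That a squared norm is easier to estimate than a vector is a classical fact,
underlying nonparametric tests \cite{IS,Gretton} and confidence balls \cite{RV}.
In distribution-free inference the closest work is by Lee and Barber \cite{LB},
who use this fact to obtain confidence intervals for the regression function
when the objects are discrete.
Barber et al.\ \cite[Sect.~4.2]{BCRT} already distinguish the two assumptions,
proving their lower bound for restricted conditional coverage under exchangeability.
Our lower bounds combine Ingster's mixtures \cite{IS}
with an inequality of the kind used by Cai and Low \cite{CL},
and with Assouad's method.
We are not aware of earlier work containing the rates under the IID assumption found here.

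Section~\ref{sec:definitions} gives the definitions.
In Sect.~\ref{sec:second} we introduce our e-predictors and prove their validity,
and in Sect.~\ref{sec:efficiency} we show that they are optimal.
Section~\ref{sec:intervals} is devoted to prediction intervals,
and Sect.~\ref{sec:conclusion} concludes.
The lower bounds and a moment inequality are proved in the appendices.

\section{Conditionally valid predictors}
\label{sec:definitions}

Observations $z=(x,y)\in\mathbf{Z}:=\mathbf{X}\times\mathbf{Y}$
consist of an object and a label, and the training set has size $n\ge2$.
An \emph{e-predictor} is a measurable function $f:\mathbf{Z}^{n+1}\to[0,\infty)$;
a large value of $f(z_1,\dots,z_n,x,y)$ is evidence against $y$ being the label of $x$.
A \emph{taxonomy} $\KKK$ is a set, possibly infinite,
of measurable functions $\kappa:\mathbf{X}\to[1/2,3/2]$ containing the constant $1$.
We say that $f$ is \emph{IID-valid} for $\KKK$ if
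\begin{equation}\label{eq:valid}
  \E\bigl(f(Z_1,\dots,Z_n,Z)\,\kappa(X)\bigr)\le\E\,\kappa(X),
  \qquad\kappa\in\KKK,
\end{equation}
whenever $Z_1,\dots,Z_n$ and $Z=(X,Y)$ are IID.
In other words, $f$ remains an e-variable
when the distribution of the test object is tilted by any $\kappa\in\KKK$.
We say that $f$ is \emph{exchangeability-valid}
if \eqref{eq:valid} holds whenever the observations are exchangeable.

A $\KKK$-conditional conformal e-predictor \cite[Sect.~4]{V-e}
outputs the last of $n+1$ equivariant nonnegative scores $\alpha_i$
satisfying $\sum_i\alpha_i\kappa(x_i)\le\sum_i\kappa(x_i)$ for all $\kappa\in\KKK$.
Such predictors are exchangeability-valid,
and so our lower bounds under exchangeability apply to all of them.

A randomized set predictor $\Gamma$ is valid, in either sense,
at a significance level $\epsilon\in(0,1)$
if the e-predictor
\begin{equation}\label{eq:set}
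  f(z_1,\dots,z_n,x,y):=\P\bigl(y\notin\Gamma(z_1,\dots,z_n,x)\bigr)/\epsilon
\end{equation}
is valid, the probability being over the randomization.
This means that the probability of error is at most $\epsilon$ under each of the shifts.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$.
In the results on e-prediction,
the constants $C$ and $c$ depend only on the number $\gamma$ introduced next.

\section{Second-order e-predictors}
\label{sec:second}

In this and the next section $2\le\lvert\mathbf{Y}\rvert<\infty$.
We are given a probability forecast $p(y\mid x)\ge\gamma>0$,
such as the output of a neural network trained on other data, and set
\[
  e(x,y):=\frac{1}{\lvert\mathbf{Y}\rvert\,p(y\mid x)}\in[\gamma,1/\gamma].
\]
Let $\HHH$ be a separable reproducing kernel Hilbert space on $\mathbf{X}$
with a measurable feature map $\Phi$, so that $h(x)=\langle h,\Phi(x)\rangle$.
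We normalize the kernel by $\|\Phi(x)\|\le1/2$ and consider the taxonomy
\[
  \KKK:=\{1+h:\|h\|_{\HHH}\le1\}.
\]

Our predictor has two parameters,
a subspace $V\subseteq\HHH$ of finite dimension $k\ge0$ and a number $a\in(0,1/4]$.
Let $\phi(x)$ be the component of $\Phi(x)$ orthogonal to $V$,
and let $m:=\lfloor(n+1)/3\rfloor$.
A block of observations $z_1,\dots,z_m$ is processed in three steps.
\begin{enumerate}
\item
  Let $\Pi$ be the orthogonal projection in $\R^m$ onto the span of $(1,\dots,1)$
  and the vectors $(h(x_1),\dots,h(x_m))$, $h\in V$. Set
  \[
    r_i:=e(z_i)-1,\qquad g:=\Pi r,\qquad
    b:=\frac1m\sum_{i=1}^m(r_i-g_i)\phi(x_i).
  \]
\item
  Set $\tilde\alpha_i:=\max(e(z_i)-g_i,\gamma/2)$ and
  \[
    t:=\frac1m\sum_{i=1}^m\bigl(\tilde\alpha_i-e(z_i)+g_i\bigr),\qquad
    o:=\bigl(\|b\|-\sqrt a/2\bigr)^+,\qquad
    D:=1+3t+2o.
  \]
\item
  The \emph{scores} and the \emph{defect} of the block are
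  \[
    \alpha_i:=\frac{\tilde\alpha_i}{D},\qquad
    v:=\min\Bigl(1,\frac{\sqrt a}{2\|b\|}\Bigr)\frac bD .
  \]
\end{enumerate}
The first step projects $(e(z_i))_i$ onto the affine space of \cite[Sect.~4]{V-e}
for the categories in $1+V$, and $b$ records the imbalance in the other categories.
The other two steps keep the scores positive and the defect small.

Given a training set and a test object $x$ with a postulated label $y$,
form three disjoint blocks of size $m$, the first of which ends with $(x,y)$.
Let $\alpha_m$ be the last score in the first block,
and let $v'$ and $v''$ be the defects of the other two.
The \emph{second-order e-predictor} is
\begin{equation}\label{eq:second}
  f(z_1,\dots,z_n,x,y):=\alpha_m w,
  \qquad
  w:=1-a-\frac{\langle v',v''\rangle}{a}.
\end{equation}
Since defects have norm at most $\sqrt a/2$, we always have $w\in[1/2,5/4]$.

\begin{proposition}\label{prop:valid}
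  Every second-order e-predictor is IID-valid for $\KKK$.
\end{proposition}

\begin{proof}
  Let $\kappa=1+h\in\KKK$, and let $\bar\kappa\ge1/2$ be its average over a block.
  The vector $r-g$ is orthogonal to the range of $\Pi$, whence
  $\frac1m\sum_i(e(z_i)-g_i)\kappa(x_i)=\bar\kappa+\langle b,h\rangle$.
  As $\|b-Dv\|=o$,
  \[
    \frac1m\sum_i\tilde\alpha_i\kappa(x_i)
    \le\bar\kappa+D\langle v,h\rangle+o+\tfrac32t
    \le D\bigl(\bar\kappa+\langle v,h\rangle\bigr).
  \]
  Divide by $D$ and take expectations. The scores are equivariant, and so
  \[
    \E\bigl(\alpha_m\kappa(X)\bigr)
    \le\E\,\kappa(X)+\|\E v\|
    \le\bigl(1+2\|\E v\|\bigr)\E\,\kappa(X).
  \]
  The three blocks are independent and identically distributed. Therefore,
  \[
    \E w=1-a-\|\E v\|^2/a\le1-2\|\E v\|,
  \]
  and \eqref{eq:valid} follows on multiplying the last two inequalities.
\end{proof}

\section{Predictive efficiency of conditional e-predictors}
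\label{sec:efficiency}

We use the prior log criterion of \cite[Sect.~7]{V-e}.
If the data are generated from $P$, with conditional probabilities $P_x(y)$,
the ideal e-values under this criterion are
$e_P(x,y):=1/(\lvert\mathbf{Y}\rvert P_x(y))$.
The \emph{regret} of $f$ is
\[
  \reg(f,P)
  :=\E\,\frac{1}{\lvert\mathbf{Y}\rvert}\sum_{y}\ln\frac{e_P(X,y)}{f(Z_1,\dots,Z_n,X,y)}
  =\E\Bigl(e_P(Z)\ln\frac{e_P(Z)}{f(Z_1,\dots,Z_n,Z)}\Bigr).
\]
For a probability measure $\mu$ on $\mathbf{X}$ and $\Delta\in[0,1]$,
let $\MMM(\mu,\Delta)$ consist of all $P$ with the distribution of objects $\mu$ such that
\[
  P_x(y)\ge\gamma/2,
  \qquad
  \int\sum_y\bigl(P_x(y)-p(y\mid x)\bigr)^2\mu(\mathrm{d}x)\le\Delta.
\]
Thus $\Delta$ measures the inaccuracy of the forecast.
Let $R^{\mathrm{iid}}$ and $R^{\mathrm{exch}}$ be the infima of
$\sup_{P\in\MMM(\mu,\Delta)}\reg(f,P)$
over the IID-valid and the exchangeability-valid $f$, respectively.

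For the lower bounds we assume that the variance of $e(x,Y)$ under $p(\cdot\mid x)$
is at least $\gamma$ for all $x$.
(A condition of this kind is needed: for the uniform $p$ and $\Delta=0$,
the constant $f=1$ has no regret.)
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\int\Phi\otimes\Phi\dd\mu$,
completed by zeros if necessary.

\begin{theorem}\label{thm:kernel}
  For all $\HHH$, $\mu$, $\Delta$, and $n$,
  we have $\Delta+R^{\mathrm{iid}}\asymp\Delta+\Psi$, where
  \begin{equation}\label{eq:iid}
    \Psi:=\min_{k\ge0}\Biggl\{\frac{k+1}{n}
    +\Biggl(\frac{1}{n^2}\sum_{j>k}\lambda_j^2\Biggr)^{1/3}
    +\sqrt{\lambda_{k+1}\Delta}\Biggr\}.
  \end{equation}
  On the other hand, even for $\Delta=0$,
  \begin{equation}\label{eq:exch}
    R^{\mathrm{exch}}\gtrsim\min_{k\ge0}\Biggl\{\frac{k+1}{n}
    +\Biggl(\frac1n\sum_{j>k}\lambda_j\Biggr)^{1/2}\Biggr\}.
  \end{equation}
\end{theorem}

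The right-hand side of \eqref{eq:exch} is familiar as the rate of learning in a kernel class
given by local Rademacher complexities \cite{BBM}.
A conformal e-predictor pays this much even when there is nothing to learn.

\begin{example}
  Let $\lambda_j\asymp j^{-2\beta}$ with $\beta>1/2$,
  as for the Sobolev space of smoothness $s=\beta d$ on $[0,1]^d$ and the uniform $\mu$.
  Then, with constants depending on the spectrum,
  \[
    \Psi\asymp n^{-\frac{4\beta+1}{4\beta+2}}+\bigl(\Delta n^{-2\beta}\bigr)^{\frac{1}{2\beta+2}},
    \qquad
    R^{\mathrm{exch}}\gtrsim n^{-\frac{4\beta}{4\beta+2}}.
  \]
  The gap does not depend on the forecast being perfect:
  $R^{\mathrm{iid}}/R^{\mathrm{exch}}\to0$ whenever $\Delta=o(n^{-4\beta/(4\beta+2)})$.
\end{example}

The lower bounds in Theorem~\ref{thm:kernel} are proved in Appendix~\ref{app:lower}.
The upper bound is a consequence of the next proposition,
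in which $\Sigma:=\int\phi\otimes\phi\dd\mu$,
$\|\Sigma\|$ is its operator norm, and $\|\Sigma\|_{\HS}$ is its Hilbert--Schmidt norm.

\begin{proposition}\label{prop:efficient}
  There is a constant $C_1\ge1$ with the following property.
  If $\Lambda\ge1$ and
  \[
    C_1\frac{k+1}{m}\le a\le\frac14,\qquad
    \Delta\le a,\qquad
    \|\Sigma\|\Delta\le a^2,\qquad
    \frac{\|\Sigma\|_{\HS}}{m}\le\Lambda a^{3/2},
  \]
  then the e-predictor \eqref{eq:second} satisfies $\reg(f,P)\lesssim\Lambda^2a$
  for all $P\in\MMM(\mu,\Delta)$.
\end{proposition}

To deduce the upper bound,
take $k$ attaining the minimum in \eqref{eq:iid},
let $V$ be spanned by the first $k$ eigenvectors,
and set $a:=C(\Delta+\Psi)$ and $\Lambda:=1$.
If this $a$ exceeds $1/4$, use $f=1$, whose regret is at most $\ln(1/\gamma)$.

\begin{proof}[Proof of Proposition~\ref{prop:efficient}]
  Consider one block, and write $\|u\|_m^2:=\frac1m\sum_iu_i^2$ for $u\in\R^m$.
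  Split $r=\theta+\eta$, where $\theta_i:=\E(r_i\mid X_i)$.
  Then $\lvert\theta_i\rvert\lesssim1$ and $\E\theta_i^2\lesssim\Delta$,
  and given the objects the $\eta_i$ are independent, centred, and bounded.
  The rank of $\Pi$ is at most $k+1$, and
  $\tilde\alpha_i-e(Z_i)+g_i\le(g_i-\gamma/2)^+\le g_i^2/(2\gamma)$.
  Hence
  \begin{equation}\label{eq:g}
    \E t\lesssim\E\|g\|_m^2\lesssim\Delta+(k+1)/m\lesssim a.
  \end{equation}

  Next we bound the moments of $b$.
  Define $T:\R^m\to\HHH$ by $Tu:=\frac1m\sum_i(u-\Pi u)_i\phi(X_i)$,
  so that $b=T\theta+T\eta$.
  With $\hat\Sigma:=\frac1m\sum_i\phi(X_i)\otimes\phi(X_i)$ we have
  $TT^*\preceq\hat\Sigma/m$ and $\E\|\hat\Sigma-\Sigma\|_{\HS}^2\le1/m$.
  For any unit $h\in\HHH$, the Cauchy--Schwarz inequality gives
  $\E\langle T\theta,h\rangle\le(\E\theta_1^2\,\langle h,\Sigma h\rangle)^{1/2}$,
  and therefore
  \begin{equation}\label{eq:mean}
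    \|\E b\|=\|\E T\theta\|\lesssim\sqrt{\|\Sigma\|\Delta}\le a.
  \end{equation}
  Since $\E\|\theta\|_m^4\lesssim\Delta^2+\Delta/m\lesssim a^2$,
  \begin{equation}\label{eq:signal}
    \E\|T\theta\|^2\le\E\bigl(\|\hat\Sigma\|\,\|\theta\|_m^2\bigr)
    \lesssim\|\Sigma\|\Delta+m^{-1/2}a\lesssim a^{3/2}.
  \end{equation}
  Further, $\E(T\eta\otimes T\eta)\preceq C\Sigma/m$,
  and the cross terms in $\E(b\otimes b)$ vanish. Thus
  \begin{equation}\label{eq:HS}
    \|\E(b\otimes b)\|_{\HS}\lesssim a^{3/2}+\|\Sigma\|_{\HS}/m\lesssim\Lambda a^{3/2}.
  \end{equation}

  Now we bound $o\le(\|T\theta\|-\sqrt a/4)^++(\|T\eta\|-\sqrt a/4)^+$.
  The first term is at most $\|T\theta\|^2/\sqrt a$,
  so its expectation is $\lesssim a$ by \eqref{eq:signal}.
  Given the objects, the quadratic form $\|T\eta\|^2$
  has mean $q\lesssim\tr\hat\Sigma/m\le1/m$
  and variance $\lesssim\|T^*T\|_{\HS}^2\le\|\hat\Sigma\|_{\HS}^2/m^2$.
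  For a large enough $C_1$ we have $q\le a/16$,
  and then the second term is at most $2\bigl\lvert\|T\eta\|^2-q\bigr\rvert/\sqrt a$.
  Its expectation is $\lesssim(\|\Sigma\|_{\HS}+m^{-1/2})/(m\sqrt a)\lesssim\Lambda a$.
  Together with \eqref{eq:g}, this gives
  \begin{equation}\label{eq:D}
    \E(D-1)\lesssim\Lambda a.
  \end{equation}

  As $w$ is independent of $Z$ and $\E e_P(Z)=1$,
  \[
    \reg(f,P)=\E\Bigl(e_P(Z)\ln\frac{e_P(Z)}{\tilde\alpha_m}\Bigr)
    +\E\bigl(e_P(Z)\ln D\bigr)-\E\ln w.
  \]
  For the first term use
  $e_P\ln(e_P/\tilde\alpha_m)\le e_P-\tilde\alpha_m+(e_P-\tilde\alpha_m)^2/\tilde\alpha_m$.
  Here $\E\tilde\alpha_m=1+\E t\ge1$,
  and $\lvert e_P-\tilde\alpha_m\rvert\le\lvert e_P-e\rvert+\lvert g_m\rvert$
  because $e_P\ge\gamma$.
  So the first term is $\lesssim\Delta+\E\|g\|_m^2\lesssim a$.
  The second term is $\lesssim\Lambda a$ by \eqref{eq:D}.

  It remains to consider the third term.
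  From $\|b-v\|\le o+(D-1)$, \eqref{eq:mean}, and \eqref{eq:D}
  we get $\|\E v\|\lesssim\Lambda a$.
  From $v\otimes v\preceq b\otimes b$ and \eqref{eq:HS} we get
  $\E\langle v',v''\rangle^2=\|\E(v\otimes v)\|_{\HS}^2\lesssim\Lambda^2a^3$.
  Since $w\ge1/2$,
  \[
    -\E\ln w\le\E(1-w)+\E(1-w)^2
    \lesssim a+\frac{\|\E v\|^2}{a}+\frac{\E\langle v',v''\rangle^2}{a^2}
    \lesssim\Lambda^2a.
    \qedhere
  \]
\end{proof}

\begin{remark}
  For $\Delta=0$, one e-predictor attains the rate $\Psi$ for all $\mu$ simultaneously.
  Take $m:=\lfloor(n+1)/4\rfloor$ and use a fourth block
  to compute the empirical version of $\int\Phi\otimes\Phi\dd\mu$,
  with eigenvalues $\hat\lambda_j$.
  Choose $k$ minimizing
  $a:=C_1\bigl((k+1)/m+(m^{-2}\sum_{j>k}\hat\lambda_j^2)^{1/3}\bigr)$,
  let $V$ be spanned by the first $k$ empirical eigenvectors,
  and output $1$ if $a>1/4$ or $m=0$.
  Validity holds conditionally on the fourth block.
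  If $\zeta/\sqrt m$ is the Hilbert--Schmidt error of the empirical operator,
  then $\E\zeta^4\lesssim1$ by \eqref{eq:fourth} below.
  The quantity $(\sum_{j>k}\lambda_j^2)^{1/2}$ is the Hilbert--Schmidt distance
  to the operators of rank at most $k$, so $a\lesssim\Psi+\zeta^{2/3}/m$.
  Proposition~\ref{prop:efficient} applies with $\Lambda:=1+\zeta$,
  and $\E(\Lambda^2a)\lesssim\Psi$.
\end{remark}

\section{Conditional interval predictors}
\label{sec:intervals}

In this section we move on to regression and to the most common criterion of efficiency,
the length of a prediction interval.
Let $\mathbf{X}:=[0,1]^d$, $\mathbf{Y}:=[-2,2]$, $s\in(0,1]$, and $\beta:=s/d$.
The taxonomy consists of all $\kappa:\mathbf{X}\to[1/2,3/2]$ satisfying
$\lvert\kappa(x)-\kappa(x')\rvert\le\|x-x'\|_\infty^s$.
Set
\[
  \rho:=
  \begin{cases}
    (4\beta+1)/(4\beta+2) & \text{if $\beta\ge1/4$}\\
    2\beta/(1-\beta) & \text{if $\beta\le1/4$},
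  \end{cases}
\]
which is the smaller of these two expressions.

We are given a point predictor $\hat y:\mathbf{X}\to[-1,1]$ and a noise density $q$.
We assume that $q$ is even and Lipschitz on $\R$, vanishes outside $[-1,1]$,
is strictly decreasing on $[0,1]$,
and has a continuous negative derivative near its $(1-\epsilon/2)$-quantile.
Let $\ell(t)$, $t\in(0,1]$, be the length of the central interval of $q$-probability $1-t$,
and let $\ell(0):=4$.
The model $\MMM$ consists of the distributions
under which $X$ has a distribution $\mu$ with density in $[\gamma,1/\gamma]$
and $Y$ is $y^*(X)$ plus independent noise with density $q$,
where $\lvert y^*\rvert\le1$ and $\int(y^*-\hat y)^4\dd\mu\le n^{-2\rho}$.
The \emph{excess length} of a set predictor is the expected Lebesgue measure
of its prediction set minus the ideal length $\ell(\epsilon)$.
Constants may now depend on $\gamma$, $q$, $\epsilon$, $s$, and $d$.

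\begin{theorem}\label{thm:interval}
  There is an IID-valid randomized interval predictor
  whose excess length is $\lesssim n^{-\rho}$ under every $P\in\MMM$
  (with an extra factor $(\ln n)^{4/3}$ if $\beta=1/4$).
  Under every $P\in\MMM$ with $y^*=\hat y$,
  the excess length of any IID-valid set predictor is $\gtrsim n^{-\rho}$,
  and that of any exchangeability-valid set predictor is
  $\gtrsim n^{-\min\{\beta,\,2\beta/(2\beta+1)\}}$.
\end{theorem}

Notice that $\rho>\min\{\beta,2\beta/(2\beta+1)\}$ for all $\beta$.
The lower bounds are again left to Appendix~\ref{app:lower},
and the rest of this section proves the upper bound.
The predictor is a Mondrian conformal predictor \cite[Sect.~4.6]{VGS}
run at a random significance level.
The features will now be too large to be truncated as in Sect.~\ref{sec:second},
and we use instead the following lemma, proved in Appendix~\ref{app:moment}.

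\begin{lemma}\label{lem:moment}
  Let $\psi_1,\dots,\psi_m,\psi_1',\dots,\psi_m'$ be IID random vectors of norm at most $1$,
  and $W:=\langle\sum_i\psi_i,\sum_i\psi_i'\rangle$.
  Then $\E\min(W^2,1)\ge c\min(\E W^2,1)$ for an absolute constant $c>0$.
\end{lemma}

\subsection*{The predictor}

We first describe one \emph{round}, which uses three blocks of $m$ observations.
We may assume that $m$ is large, since for bounded $n$ we can output $\mathbf{Y}$.
Set $a:=m^{-\rho}$, multiplied by $(\ln m)^{4/3}$ if $\beta=1/4$.
There are $k_l:=2^{ld}$ dyadic cubes of level $l$.
Choose levels $l_0\le l_1$ with $k:=k_{l_0}\asymp ma$ and $k_{l_1}\asymp a^{-1/\beta}$;
this is possible as $\rho>\beta/(1+\beta)$.
The cubes of level $l_0$ will be called \emph{cells}.

For $l_0\le l\le l_1$ put $\pi_l:=(k/k_l)^\zeta+(k_l/k_{l_1})^\zeta$,
with a fixed positive $\zeta<\min(2\beta,\lvert2\beta-1/2\rvert)$;
if $\beta=1/4$, put $\pi_l:=1/(l_1-l_0+1)$ instead.
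Then $\sum_l\pi_l\lesssim1$, and $B_l:=k_l^{1-2\beta}/\pi_l$ satisfy
\begin{equation}\label{eq:sums}
  \sum_l\frac{B_l}{k_l}\lesssim1,\qquad
  \sum_l\frac{B_l}{\sqrt{k_l}}\lesssim ma^{3/2},\qquad
  \sum_lB_l\lesssim m^2a.
\end{equation}
Indeed, the first sum is $\lesssim k^{-2\beta}\ln m$.
The second is $\lesssim k^{1/2-2\beta}$ if $\beta>1/4$,
$\lesssim k_{l_1}^{1/2-2\beta}$ if $\beta<1/4$,
and $\lesssim(\ln m)^2$ if $\beta=1/4$;
each of these bounds is $\asymp ma^{3/2}$.
The third is at most $\sqrt{k_{l_1}}$ times the second,
and $\sqrt{k_{l_1}a}\asymp a^{-(1-\beta)/(2\beta)}\le m$.

Let $u(x,y)$ be the probability under $q$
that the noise is at least $\lvert y-\hat y(x)\rvert$ in absolute value.
Divide $[0,1]$ into bins of length $\eta:=1/\lceil a^{-1/2}\rceil$,
whose endpoints form the \emph{grid}.
The \emph{score} $U$ of an observation is a uniformly random point
of the bin containing $u(x,y)$;
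for the test object we use the same offset within the bin for all $y$.
Under any distribution of the data,
$F_x(t):=\P(U<t\mid X=x)$ is continuous and linear on each bin.

Let $\phi(x)$ be the vector with coordinates $\sqrt{B_l}\,1_J(x)$,
where $J$ runs over the cubes of all levels $l\in[l_0,l_1]$.
To each observation attach the vectors
\[
  \chi:=\Biggl(\frac{(1_{\{U<t\}}-t)\,\phi(x)}{1+\lvert t-\epsilon\rvert/\eta}\Biggr)_{t\in\text{grid}},
  \qquad
  \psi:=\frac{c_1\chi}{m\sqrt a}.
\]
By the last bound in \eqref{eq:sums},
we can fix a constant $c_1>0$ so that always $\|\psi\|\le1$.
Compute $W$ of Lemma~\ref{lem:moment} from the first two blocks.
Let $\hat\epsilon$ be the point of $[\epsilon/2,(1+\epsilon)/2]$ nearest to $\epsilon-W$.
Then
\begin{equation}\label{eq:W}
  \E W=c_1^2\|\E\chi\|^2/a,
  \qquad
  \lvert\hat\epsilon-(\epsilon-W)\rvert\lesssim W^2.
\end{equation}
If a cell $I$ contains $N_I$ objects of the third block,
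let $T_I$ be the $\lfloor\hat\epsilon(N_I+1)\rfloor$th smallest of their scores,
or $0$ if this index is $0$.
For $x\in I$, the round's prediction interval consists of the labels whose score is at least $T_I$.
Finally, set $Q:=\frac1k\sum_I(T_I-\epsilon)^2\le1$.

The predictor performs $L+1$ rounds on disjoint data,
where $L$ is a constant to be chosen and $m:=\lfloor n/(3L+3)\rfloor$.
It outputs the interval of round $0$ with probability
\[
  w:=\prod_{j=1}^L\Bigl(1-\frac{a+\min(W_j^2,1)+Q_j}{3}\Bigr)
\]
and outputs $\mathbf{Y}$ otherwise.
The constants in the analysis of a single round do not depend on $L$.

\subsection*{Validity}

Let the data be IID with an arbitrary distribution of objects $\nu$, and let $\kappa\in\KKK$.
Cells of $\nu$-measure zero are ignored.
Let $F_I$ and $\kappa_I$ be the $\nu$-averages of $F_x$ and $\kappa$ over $I$.
Given $\hat\epsilon$ and $N_I$, the variable $F_I(T_I)$ is a uniform order statistic (or $0$)
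with mean in $[\hat\epsilon-1/(N_I+1),\hat\epsilon]$ and variance at most $1/(N_I+1)$.
Let $\mathrm{err}$ be the indicator of an error in round $0$.
As $\kappa-\kappa_I$ has integral $0$ over $I$,
\begin{equation}\label{eq:error}
  \E\bigl(\mathrm{err}\cdot\kappa(X)\bigr)
  \le\E\hat\epsilon\;\E\kappa(X)
  +\sum_I\E\int_I\bigl(F_x(T_I)-T_I\bigr)\bigl(\kappa(x)-\kappa_I\bigr)\nu(\mathrm{d}x).
\end{equation}

Telescoping the values of $\kappa$ at the centres of the cubes,
we can write $\kappa-\kappa_I$ on $I$ as $\sum_{J\subseteq I}c_J1_J$,
with $\lvert c_J\rvert\lesssim k_l^{-\beta}$ at level $l$,
plus a remainder that is $\lesssim k_{l_1}^{-\beta}\asymp a$.
This sum is $\langle u_I,\phi(x)\rangle$ for a vector $u_I$ with
\[
  \|u_I\|^2\lesssim\sum_l\frac{k_l}{k}\,\frac{k_l^{-2\beta}}{B_l}
  =\frac1k\sum_l\pi_l\lesssim\frac1k.
\]
Define
\[
  b_I(t):=\int_I\bigl(F_x(t)-t\bigr)\phi(x)\,\nu(\mathrm{d}x),
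  \qquad
  A_I^2:=\sum_{t\in\text{grid}}\frac{\|b_I(t)\|^2}{(1+\lvert t-\epsilon\rvert/\eta)^2}.
\]
Different cells involve different coordinates, so $\sum_IA_I^2=\|\E\chi\|^2$.
Linear interpolation gives
$\|b_I(t)\|\le A_I(2+\lvert t-\epsilon\rvert/\eta)$ for all $t\in[0,1]$.
By the Cauchy--Schwarz inequality, $\eta^2\asymp a$, and \eqref{eq:W},
the sum in \eqref{eq:error} is at most
\[
  Ca+C\|\E\chi\|\sqrt{1+\E Q/a}\le\tfrac12\E W+C'(a+\E Q).
\]
Divide \eqref{eq:error} by $\E\kappa(X)\ge1/2$.
By \eqref{eq:W} the term $\E W$ cancels,
and the ratio is at most $\epsilon+C(a+\E W^2+\E Q)$.
It is also at most $1$, so we can replace $\E W^2$ by $\min(\E W^2,1)$.
Lemma~\ref{lem:moment} now gives
\[
  \frac{\E(\mathrm{err}\cdot\kappa(X))}{\E\kappa(X)}
  \le\epsilon\exp\Bigl(C_2\,\E\bigl(a+\min(W^2,1)+Q\bigr)\Bigr).
\]
The rounds are independent, so for the final predictor this ratio is multiplied by
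$\E w\le\exp\bigl(-\frac L3\E(a+\min(W^2,1)+Q)\bigr)$.
Any $L\ge3C_2$ makes the predictor valid.

\subsection*{Efficiency}

Let $P\in\MMM$ and $\delta:=y^*-\hat y$.
Since $q$ is even and Lipschitz,
shifting the noise by $\delta(x)$ changes the probability of any central interval
by $\lesssim\delta(x)^2$.
Thus $\lvert F_x(t)-t\rvert\lesssim\delta(x)^2$ on the grid, and hence on $[0,1]$.
By \eqref{eq:sums},
\[
  \|\E\chi\|^2\lesssim\sum_lB_l\sum_{J\text{ of level }l}\Bigl(\int_J\delta^2\dd\mu\Bigr)^2
  \lesssim\sum_l\frac{B_l}{k_l}\int\delta^4\dd\mu\lesssim a^2,
\]
so that $0\le\E W\lesssim a$.
Two independent objects $X,X'$ share a cube of level $l$ with probability $\lesssim1/k_l$, whence
\[
  \|\E(\psi\otimes\psi)\|_{\HS}
  =\bigl(\E\langle\psi,\psi'\rangle^2\bigr)^{1/2}
  \lesssim\frac{1}{m^2a}\sum_l\frac{B_l}{\sqrt{k_l}}
  \lesssim\frac{\sqrt a}{m}.
\]
Therefore,
$\E W^2=\|m\,\E(\psi\otimes\psi)+m(m-1)\,\E\psi\otimes\E\psi\|_{\HS}^2\lesssim a$.
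It follows that $\lvert\E\hat\epsilon-\epsilon\rvert\lesssim a$
and $\E(\hat\epsilon-\epsilon)^2\lesssim a$.

We have $\E(1/(N_I+1))\le1/(m\mu(I))\lesssim a$,
and $\lvert T_I-F_I(T_I)\rvert$ is at most a constant times the average of $\delta^2$ over $I$.
The mean and variance of $F_I(T_I)$ noted above now give
\[
  \sum_I\mu(I)\,\lvert\E T_I-\epsilon\rvert\lesssim a,
  \qquad
  \sum_I\mu(I)\,\E(T_I-\epsilon)^2\asymp\E Q\lesssim a.
\]
Given $T_I$, the interval of round $0$ has length $\ell(T')$,
where $T'$ is a random endpoint of the bin of $T_I$ and has mean $T_I$.
The function $\ell$ is bounded, and is twice continuously differentiable near $\epsilon$,
so $\ell(t)\le\ell(\epsilon)+\ell'(\epsilon)(t-\epsilon)+C(t-\epsilon)^2$ on $[0,1]$.
Hence the excess length in round $0$ is $\lesssim a+\eta^2\lesssim a$.
Occasionally outputting $\mathbf{Y}$ adds at most
$4\E(1-w)\lesssim a+\E W^2+\E Q\lesssim a$.
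As $m\asymp n$, this proves the upper bound in Theorem~\ref{thm:interval}.

\section{Conclusion}
\label{sec:conclusion}

We have found the price of conditional validity under the IID assumption in two settings:
\begin{enumerate}
\item
  For e-prediction with a kernel taxonomy, it is given by \eqref{eq:iid}
  and is attained by second-order e-predictors.
\item
  For interval prediction with a H\"older taxonomy, it is $n^{-\rho}$,
  with a change of regime at $s=d/4$.
\end{enumerate}
For Sobolev and H\"older taxonomies,
relying only on exchangeability costs a power of the sample size.

These results have limitations.
Our constants are not optimized, and we make no claims about moderate $n$.
A logarithmic gap remains at $s=d/4$.
The efficiency, although not the validity, of our predictors
depends on tuning them to the accuracy of the underlying forecast,
and it would be interesting to know the price of not knowing that accuracy.

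\appendix
\section{Lower bounds}
\label{app:lower}

We treat the two settings together.
Let $P_0$ have the distribution of objects $\mu$ and agree with the forecast:
$P_x=p(\cdot\mid x)$ for e-prediction, and $y^*=\hat y$ for set prediction.
In the latter case, represent the predictor by \eqref{eq:set} and put
$e(x,y):=1_{\{\lvert y-\hat y(x)\rvert>\ell(\epsilon)/2\}}/\epsilon$.
In both cases $e$ is bounded, $\E_0(e\mid X)=1$,
and the conditional variance $\sigma^2(X)$ of $e$ is $\asymp1$.

Set $\xi:=(e-1)/\sigma^2$.
If $\theta$ is a function on $\mathbf{X}$ with $\lvert\theta\rvert\le c_0$,
where $c_0\le1$ is a small constant,
then $1+\theta\xi\in[1/2,3/2]$ is the density with respect to $P_0$
of a probability measure $P_\theta$.
Its distribution of objects is $\mu$, and $\E_\theta(e\mid X)=1+\theta(X)$.

Let $f$ be IID-valid.
For set prediction, let $R$ be its excess length under $P_0$, and let $\bar f:=f$.
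For e-prediction, let $R$ be its largest regret over $\MMM(\mu,\Delta)$,
and let $\bar f:=\min(f,2/\gamma)$, which inherits the validity of $f$.
Put $G:=e(Z)-\bar f(Z_1,\dots,Z_n,Z)$ and
$\bar G:=\E_0(\lvert G\rvert\mid Z_1,\dots,Z_n,X)$.

\begin{lemma}\label{lem:close}
  We have $\E_0G\lesssim R$ and $\E_0\bar G^2\lesssim R$.
  For e-prediction, moreover,
  $\E(e_P-\bar f)\lesssim R$ and $\E(e_P-\bar f)^2\lesssim R$
  under every $P\in\MMM(\mu,\Delta)$.
\end{lemma}

\begin{proof}
  The regret is the sum of $1-\E f\ge0$ and the expectation of $e_P\ln(e_P/f)-e_P+f$.
  As $e_P\in[\gamma,1/\gamma]$, the last expression is $\gtrsim(e_P-\bar f)^2+(f-\bar f)$.
  This proves all the claims for e-prediction.

  For set prediction put $q_0:=q(\ell(\epsilon)/2)$ and abbreviate $q(y-\hat y(X))$ to $q$.
  Since $G$ has the sign of $q_0-q$,
  \[
    \frac{q_0R}{\epsilon}=\E_0\int Gq_0\dd y
    =\E_0G+\E_0\int\lvert G\rvert\,\lvert q-q_0\rvert\dd y,
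  \]
  and $\E_0G\ge0$ by validity.
  The function $G$ is bounded,
  and $\lvert q-q_0\rvert$ is at least a constant times
  the distance from $y$ to the nearer of the points $\hat y(X)\pm\ell(\epsilon)/2$.
  So the last integral is $\gtrsim(\int\lvert G\rvert\dd y)^2\gtrsim\bar G^2$.
\end{proof}

\begin{lemma}\label{lem:cube}
  Let $\varphi_1,\dots,\varphi_N$ be orthonormal in $L^2(\mu)$,
  let $t_j,h_j\ge0$, and let $g:=\sum_jt_jh_j$.
  For $\omega\in\{-1,1\}^N$ put
  $\theta:=\sum_j\omega_jt_j\varphi_j$ and $h:=\sum_j\omega_jh_j\varphi_j$.
  Suppose that $\lvert\theta\rvert\le c_0$ and $1+h\in\KKK$ for all $\omega$,
  that $n^2\sum_jt_j^4\le c_0$, and that
  \[
    n^2\sum_jt_j^4+\sum_jh_j^4+\sum_jt_j^2\sum_jh_j^2\lesssim g.
  \]
  If $c_0$ is small enough, then $R\gtrsim g$.
\end{lemma}

\begin{proof}
  Validity under $P_\theta$ for $\kappa=1+h$ says that
  \begin{equation}\label{eq:basic}
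    \int\theta(1+h)\dd\mu\le\E_\theta\bigl(G\,(1+h(X))\bigr).
  \end{equation}
  Averaging over the uniformly distributed $\omega$ gives $g\le\E_0(GM)$,
  where, with $Z_{n+1}:=Z$,
  \[
    M:=\E_\omega\Bigl((1+h(X))\prod_{i=1}^{n+1}\bigl(1+\theta(X_i)\xi(Z_i)\bigr)\Bigr).
  \]
  Given $Z_1,\dots,Z_n,X$, the variable $M$ is an affine function of $\xi(Z)$,
  which is bounded, is centred, and has variance $\asymp1$.
  So $(M-1)^2\lesssim\E_0((M-1)^2\mid Z_1,\dots,Z_n,X)$, and Lemma~\ref{lem:close} yields
  \begin{equation}\label{eq:CS}
    g\lesssim R+\sqrt{R\,\E_0(M-1)^2}.
  \end{equation}
  It suffices to show that $\E_0(M-1)^2\lesssim g$.

  Let $(\theta',h')$ be an independent copy of $(\theta,h)$, and set
  \[
    A:=\int\frac{\theta\theta'}{\sigma^2}\dd\mu,\qquad
    B:=\int hh'\dd\mu+A+\int\frac{\theta\theta'(h+h'+hh')}{\sigma^2}\dd\mu.
  \]
  Then $\E_0M=1$ and $\E_0M^2=\E\bigl((1+A)^n(1+\int(h+h')\dd\mu+B)\bigr)$.
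  Reversing all signs in both copies shows that $\int(h+h')\dd\mu$ contributes $0$.
  Hence, with $H:=(1+A)^n-1$,
  \[
    \E_0(M-1)^2=\E H+\E B+\E(HB).
  \]

  The variable $A$ is a centred polynomial of degree 2 in the signs.
  By $2t_i^2t_j^2\le t_i^4+t_j^4$ and Bessel's inequality,
  \[
    \E A^2=\sum_{i,j}t_i^2t_j^2\Bigl(\int\frac{\varphi_i\varphi_j}{\sigma^2}\dd\mu\Bigr)^2
    \lesssim\sum_jt_j^4.
  \]
  Bonami's inequality \cite[Theorem~9.21]{OD} states that
  $\E\lvert A\rvert^i\le(i-1)^i(\E A^2)^{i/2}$ for $i\ge2$.
  We have $H\le\exp(nA)-1$ and $\lvert H\rvert\le\exp(n\lvert A\rvert)-1$.
  Expanding the exponentials, and using that $n^2\E A^2\lesssim c_0$ is small,
  we find that $\E H$ and $\E H^2$ are both $\lesssim n^2\E A^2\lesssim g$.
  The function $\E_\omega(\theta h)=\sum_jt_jh_j\varphi_j^2$
  takes values in $[0,1]$ and has integral $g$,
  so $\E B=\int(\E_\omega(\theta h))^2\sigma^{-2}\dd\mu\lesssim g$.
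  Finally, $\E B^2\lesssim\sum_jh_j^4+\E A^2+\sum_jt_j^2\sum_jh_j^2\lesssim g$,
  whence $\E(HB)\lesssim g$.
\end{proof}

If $f$ is exchangeability-valid,
we can apply \eqref{eq:valid} conditionally on the multiset of $Z_1,\dots,Z_{n+1}$.
So for any $h$ that depends on the data only through this multiset
and satisfies $1+h\in\KKK$,
\begin{equation}\label{eq:bag}
  \E_0\,\frac{1}{n+1}\sum_{i=1}^{n+1}r_ih(X_i)\le\E_0G+\E_0\bigl(Gh(X)\bigr),
  \qquad r_i:=e(Z_i)-1.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:interval}]
  Divide $\mathbf{X}$ into $K$ equal cubes.
  Let $b_j(x)$ be $K^{1/d}$ times the sup-norm distance
  from $x$ to the complement in $\R^d$ of the $j$th cube.
  Then $\int b_j^2\dd\mu\asymp1/K$,
  and $1+K^{-\beta}\sum_j\omega_jb_j\in\KKK$ for all $\omega$.
  Apply Lemma~\ref{lem:cube} to $h=K^{-\beta}\sum_j\omega_jb_j$ and $\theta=t\sum_j\omega_jb_j$,
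  for which
  \[
    g\asymp tK^{-\beta},\quad
    \sum_jt_j^4\asymp\frac{t^4}{K},\quad
    \sum_jh_j^4\asymp K^{-1-4\beta},\quad
    \sum_jt_j^2\sum_jh_j^2=g^2.
  \]
  If $\beta\le1/4$, take $K\asymp n^{2/(1-\beta)}$ and $t:=c$.
  If $\beta>1/4$, take $K\asymp n^{1/(4\beta+2)}$ and $t:=cK^{-\beta}/\sqrt n$.
  For a small constant $c$ the conditions of the lemma hold, and $g\asymp n^{-\rho}$.

  Under exchangeability, take $K\le n$ and let $\omega_j$ be the sign of
  $S_j:=\sum_ir_ib_j(X_i)$.
  As $\E_0S_j^2\asymp n/K$ and $\E_0S_j^4\lesssim(n/K)^2$,
  we have $\E_0\lvert S_j\rvert\gtrsim\sqrt{n/K}$.
  Thus \eqref{eq:bag} gives $K^{-\beta}\sqrt{K/n}\lesssim R+K^{-\beta}\sqrt R$, that is,
  $R\gtrsim\min(K^{-\beta}\sqrt{K/n},\,K/n)$.
  It remains to take $K\asymp n$ and $K\asymp n^{1/(2\beta+1)}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:kernel}]
  First, $R\gtrsim1/n$.
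  Indeed, use \eqref{eq:basic} with $h=0$ and the constant $\theta=c_0/\sqrt n$.
  The likelihood ratio $M$ of the $n+1$ observations has $\E_0M^2\lesssim1$,
  and so $n^{-1/2}\lesssim R+\sqrt R$ as in \eqref{eq:CS}.

  For $\lambda_j>0$ let $\varphi_j\in\HHH$ be the eigenfunctions, orthonormal in $L^2(\mu)$.
  They are orthogonal in $\HHH$, with $\|\varphi_j\|_{\HHH}^2=1/\lambda_j$.
  Besides, $\sum_j\lambda_j\varphi_j^2\le1/4$ and $\lambda_j\le1/(4j)$.
  To prove $\Delta+R\gtrsim\Psi$, we may assume $K:=\lfloor n\Psi/3\rfloor\ge1$;
  notice that $K\le n$.
  Our goal is $\Delta+R\gtrsim K/n$.
  Putting $k=K-1$ in \eqref{eq:iid} shows that one of two cases occurs.

  \emph{Case 1:} $\sum_{j\ge K}\lambda_j^2\ge K^3/n$.
  Let $\nu_j:=\min(1,\lambda_j\sqrt n/K)$.
  Then $\sum_{j\le n}\nu_j^2\ge K/2$:
  this is clear if $\nu_K=1$,
  and otherwise follows from $\sum_{j>n}\lambda_j^2\le1/(16n)$.
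  Take the smallest $N\le n$ with $\sum_{j\le N}\nu_j^2\ge K/2$;
  this sum is at most $2K$. For $j\le N$ set
  \[
    h_j^2:=\frac{\nu_j^3}{2\sqrt n},\qquad t_j^2:=\frac{c^2\nu_j}{n^{3/2}}.
  \]
  From $\nu_j/\lambda_j\le\sqrt n/K$ we get $\|h\|_{\HHH}\le1$ and $\|\theta\|_{\HHH}\le c$.
  Moreover,
  \[
    g\asymp\frac Kn,\quad
    n^2\sum_jt_j^4\le\frac{2c^4K}{n},\quad
    \sum_jh_j^4\le\frac Kn,\quad
    \sum_jt_j^2\le\frac{c^2\sqrt{2K}}{n},\quad
    \sum_jh_j^2\le1.
  \]
  For a small constant $c$, Lemma~\ref{lem:cube} gives $R\gtrsim K/n$.

  \emph{Case 2:} $\lambda_K\Delta\ge(K/n)^2$.
  We may assume $\Delta\le K/n$, and then $\Delta\le\lambda_K$.
  Define $\theta$ and $h$ as in Lemma~\ref{lem:cube}, with $N:=K$,
  \[
    h_j:=\sqrt{\lambda_K/K},\qquad t_j=t:=\frac cn\sqrt{K/\lambda_K}.
  \]
  Then $g=cK/n$, $\|h\|_{\HHH}\le1$, $\int\theta^2\dd\mu\le c^2\Delta$,
  and $\|\theta\|_{\HHH}\le c$.
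  So $P_\theta\in\MMM(\mu,\Delta)$ for a small $c$.
  Write $R':=R+\Delta$.
  Lemma~\ref{lem:close} gives $\E_\theta G^2\lesssim R'$,
  and with validity it gives
  $\E_\theta((\bar f-1)h(X))\le1-\E_\theta\bar f\lesssim R$.
  Hence $g\le CR+\E_\theta(Gh(X))$.
  Replacing the distribution of the test observation by $P_0$
  changes the last expectation by $\lesssim\sqrt{R'\Delta}\le R'$.
  Thus, with $G_j:=\E_0(G\varphi_j(X)\mid Z_1,\dots,Z_n)$,
  \[
    g\le CR'+\sum_jh_j\E(\omega_jG_j),
    \qquad
    \sum_jE_j\lesssim R',\quad E_j:=\E G_j^2.
  \]
  Here $\omega$ is uniform, the training set is drawn from $P_\theta$,
  and the second bound uses Bessel's inequality.
  Reversing $\omega_j$ moves the distribution of the training set
  by $\lesssim t\sqrt n$ in Hellinger distance,
  so $\E(\omega_jG_j)\lesssim t\sqrt{nE_j}$ by the Cauchy--Schwarz inequality.
  Summing over $j$, we get
  $g\lesssim R'+\sqrt{\lambda_Knt^2R'}\lesssim R'+\sqrt{gR'}$, whence $R'\gtrsim K/n$.

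  It remains to prove \eqref{eq:exch}.
  Let $\Psi'$ be the minimum there.
  We may assume $K:=\lfloor n\Psi'/2\rfloor\ge1$,
  and then $\sum_{j\ge K}\lambda_j\ge K^2/n$.
  Put $a:=K/n$ and $\nu_j:=\min(1,\lambda_j/a)$, so that $\sum_j\nu_j\ge K$.
  Take the smallest $N$ with $\sum_{j\le N}\nu_j\ge K/2$, and set
  \[
    \psi:=(\sqrt{\nu_j}\,\varphi_j)_{j\le N},\quad
    S:=\frac{1}{n+1}\sum_{i=1}^{n+1}r_i\psi(X_i),\quad
    h:=\min\Bigl(1,\frac{\sqrt a}{\|S\|}\Bigr)\langle S,\psi\rangle.
  \]
  Then $\|h\|_{\HHH}\le1$, $\|\psi\|^2\le1/a$, and $\E_0\|\psi(X)\|^2\asymp K$,
  so that $\E_0\|\psi(X)\|^4\lesssim n$.
  Consequently $\E_0\|S\|^2\asymp a$ and, by \eqref{eq:fourth}, $\E_0\|S\|^4\lesssim a^2$.
  The left-hand side of \eqref{eq:bag} is $\E_0\min(\|S\|^2,\sqrt a\,\|S\|)$,
  which is $\gtrsim a$ by the Paley--Zygmund inequality.
  On the other hand,
  \[
    \E_0h(X)^2\le\E_0\langle S,\psi(X)\rangle^2
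    \lesssim\frac{1}{n^2}\Bigl(n\sum_{j\le N}\nu_j^2+\E_0\|\psi(X)\|^4\Bigr)\lesssim a.
  \]
  Since $\E_0G^2\lesssim R$, \eqref{eq:bag} becomes $a\lesssim R+\sqrt{Ra}$,
  and so $R\gtrsim a\asymp\Psi'$.
\end{proof}

\section{A moment inequality}
\label{app:moment}

This appendix proves Lemma~\ref{lem:moment}
by a direct computation in the spirit of the moment inequalities for U-statistics \cite{GLZ}.
For bounded IID elements $\eta_1,\dots,\eta_m$ of a Hilbert space,
\begin{equation}\label{eq:fourth}
  \E\Bigl\|\sum_i\eta_i\Bigr\|^4
  \lesssim\Bigl(\E\Bigl\|\sum_i\eta_i\Bigr\|^2\Bigr)^2+m\,\E\|\eta_1\|^4
\end{equation}
with an absolute constant.
To see this, subtract the means and expand the fourth power;
only the terms in which every index occurs at least twice survive.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
  Let $S':=\sum_i\psi_i'$, $M:=\E(S'\otimes S')$, and $\tau^2:=\E W^2=\tr M^2$.
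  We have $M\succeq m\,\E(\psi_1\otimes\psi_1)$ and $\|M\|\le\tau$.
  Since the vectors have norm at most $1$,
  \[
    m\,\E\langle\psi_1,M\psi_1\rangle^2\le\tau^3,
    \qquad
    m^2\,\E\langle\psi_1,\psi_1'\rangle^4\le\tau^2.
  \]
  Applying \eqref{eq:fourth} conditionally on $S'$ gives
  \[
    \E W^4\lesssim\E\|M^{1/2}S'\|^4+m\,\E\langle\psi_1,S'\rangle^4.
  \]
  By \eqref{eq:fourth} with $\eta_i=M^{1/2}\psi_i'$, the first term is $\lesssim\tau^4+\tau^3$.
  By \eqref{eq:fourth} applied conditionally on $\psi_1$, the second is $\lesssim\tau^3+\tau^2$.
  Hence $\E W^4\lesssim\tau^2+\tau^4$, and the Cauchy--Schwarz inequality gives
  \[
    \tau^4\le\E\frac{W^2}{1+W^2}\;\E(W^2+W^4)
    \lesssim\E\min(W^2,1)\,(\tau^2+\tau^4),
  \]
  which is the statement of the lemma.
\end{proof}

\end{document}
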